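# Sharp False Alarm and Delay Bounds for Consensus-based Quickest Detection of Attacks with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential detection of data injection attacks in a network of $N$ one-bit sensors, $d$ of them insecure, when neither the parameter being estimated nor the injected values are known. Zhang and Wang showed that the generalized CUSUM (GCUSUM) test has expected false alarm period at least $\kappa$ if the network is first kept secure for long enough and the threshold grows linearly in $\kappa$. Both requirements depend on the unknown parameter. We prove that the threshold $\ln\kappa+\frac d2\ln(1+\frac{\ln\kappa}{d})+5d+25$ suffices for every parameter value and with no secure time, and that it is the smallest possible up to $O(d)$. We then construct a recursive running consensus test with two scalars per message. When secure sensors are present, its delay in Pollak's sense matches a lower bound for fusion centers that know the parameter. The gap is a constant multiple of one plus the mixing time, uniformly in $\kappa$ and $N$. On bounded-degree expanders with large $\kappa$, the resulting $\ln N$ term is unavoidable.

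## I. Introduction

Networks of inexpensive sensors are often used to estimate a physical quantity from coarsely quantized measurements. An adversary who shifts the inputs of the unprotected sensors can bias the estimate, so the network should notice such a shift quickly while rarely raising a false alarm. Without a fusion center, each sensor has to decide from its own bits and the messages of its neighbors.

Zhang and Wang [1] formulated this task as a quickest detection problem with unknown parameters on both sides of the change. Their false alarm guarantee for the GCUSUM test [1, Theorem 2] reads as follows. Let $p$ be the unknown probability that an unattacked bit equals one, and let $M$ be the length of an initial attack-free period. For a certain rate $\upsilon=\upsilon(p)>0$, the expected false alarm period is at least $\kappa$ if $MN>\ln2/\upsilon$ and the threshold satisfies
$$h\ge N\Big(\frac{\kappa}{1-2e^{-\upsilon MN}}+M\Big)\ln\frac{2}{\min\{p,1-p\}}.\tag{1}$$
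They also proposed a consensus approximation of the test. Two of its three terms are controlled as $M\to\infty$ at a fixed time [1, Theorem 4]. Its false alarm period and delay are assessed by simulation.

In this paper we determine the correct threshold for the GCUSUM test, and we give a distributed test with matching upper and lower bounds on its delay.

### A. Summary of Results

Let $d$ be the number of insecure sensors. For $\kappa\ge1$ put
$$\Phi(\kappa)=\ln\kappa+\frac d2\ln m_\kappa,\qquad m_\kappa=1+\frac{\ln\kappa}{d}.$$

For the unmodified GCUSUM test, Theorem 1 replaces (1) by $h\ge\Phi(\kappa)+5d+25$. This condition involves no unknown quantity and holds for every $M\ge0$, with or without secure sensors. Theorem 3 shows that a threshold of $\Phi(\kappa)-O(d)$ is necessary. A change of $O(d)$ in the threshold amounts to the evidence gathered in a bounded number of sampling intervals.

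Our distributed test meets the false alarm constraint for every $p$ (Theorem 4). Its delay at every sensor and every attack time is at most
$$\Phi(\kappa)/I+C(1+\omega)$$
(Theorem 5). Here $I$ is the information per sampling interval available to a fusion center that knows $p$, and $\omega$ measures the mixing time of the network. The constant $C$ depends only on a margin $\epsilon$ for the parameters and for the fractions of secure and insecure sensors. The test needs no secure time, and one message round per sample is enough.

Theorem 2 shows that no test, even one that knows $p$, improves on $\Phi(\kappa)/I$ by more than a constant outside an exponentially small set of attacks. It also quantifies the cost of graph distance.

### B. Related Work

For one Gaussian stream with a known baseline, Siegmund and Venkatraman [2] found that the generalized likelihood ratio test has false alarm period of order $e^h/\sqrt h$. Unknown baselines are treated asymptotically in [3], [4]. For one Bernoulli stream with both means unknown, Besson et al. [5] control the probability of ever raising a false alarm, using a threshold of about $\frac32\ln n$ at time $n$. Saha and Ramdas [6] obtain finite-sample false alarm guarantees for a different statistic, together with first-order optimal delay for sufficiently late changes. Theorems 1 and 3 are two-sided and non-asymptotic, and they identify the second-order term for every $d$.

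For a known baseline and fixed dimension, the $\frac d2\ln\ln\kappa$ cost in delay is classical; see Siegmund and Yakir [7]. Lorden and Pollak [8] attain it recursively for one parameter by restarting an estimator, and [9] runs such estimators on many streams. The recursive test of Halme, Poor and Koivunen [10] handles several parameters with remainder $O((\ln\ln\kappa)^2)$ under Lorden's criterion, again for a known baseline. The consensus detectors of [11], [12] assume that both distributions are known. So does the sequential test of Li and Wang [13], for which consensus costs a bounded extra delay. We know of no earlier test with bounded excess delay when both distributions are unknown and there is no fusion center.

Several of our tools are borrowed:

- Mixtures and confidence sequences go back to Robbins [14].
- The restarted estimator comes from [8], [9], and the two-sided consensus error bound refines [1, Lemma 1].
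- Thresholds that grow with time appear in [5], [6].
- The lower bound combines the stationary change time of [15] with a coding argument in the style of Rissanen [16].

Limits caused by graph distance are studied for decentralized decision-making in [17].

Section II gives the model. Section III treats the GCUSUM test and Section IV the distributed test. Section V evaluates the thresholds numerically, and Section VI concludes.

## II. Problem Statement and Background

### A. Problem Statement

We use the model of [1]. The $N$ sensors are the vertices of a connected graph. They split into a secure set $\mathcal S$ of size $s\ge0$ and an insecure set $\mathcal A$ of size $d\ge1$. At time $i$, sensor $j$ records
$$u_j^{(i)}=\mathbb 1\big\{\theta+\mu_j\mathbb 1\{j\in\mathcal A,\ i\ge t\}+n_j^{(i)}>\tau\big\}.$$
The noise samples are i.i.d. with a continuous, strictly increasing cdf $F$. The parameter $\theta$, the injections $\mu_j\ge b>0$ and the attack time $t\ge1$ are unknown. Times $1-M,\dots,0$ form the secure time. The attack alters measurements but not messages.

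The bits are thus independent. An unattacked bit has mean $p=1-F(\tau-\theta)\in(0,1)$. An attacked bit has mean $a_j\ge g(p)$, where $g(x)=1-F(F^{-1}(1-x)-b)$ is continuous and increasing, and $x<g(x)<1$.

We write $\mathbb P_t$ for the law with an attack $\mathbf a=(a_j)_{j\in\mathcal A}$ at time $t$, and $\mathbb P_\infty$ for the law with no attack. Let $f_x(u)=x^u(1-x)^{1-u}$, let $D(\cdot\|\cdot)$ be the binary Kullback–Leibler divergence, and set
$$L_{k,K}(\mathbf a)=\prod_{i=k}^K\prod_{j\in\mathcal A}\frac{f_{a_j}(u_j^{(i)})}{f_p(u_j^{(i)})},\qquad I(\mathbf a)=\sum_{j\in\mathcal A}D(a_j\|p).$$

For the delay results we fix $\epsilon\in(0,1/8]$ and put $\lambda=\ln(1/\epsilon)$. We consider $p\ge\epsilon$ and attacks in
$$\mathcal R_p=[p+4\epsilon,\,1-\epsilon]^d.$$
For these, each bit has log-likelihood ratio in $[-\lambda,\lambda]$, and Pinsker's inequality gives $32\epsilon^2d\le I(\mathbf a)\le\lambda d$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\epsilon$ and may change from line to line.

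We often use the maximal form of Chernoff's bound. If $\bar x_m$ is the mean of the first $m$ of a sequence of i.i.d. bits with mean $p$, then
$$\mathbb P\big(D(\bar x_m\|p)\ge y\text{ for some }m\ge m_1\big)\le2e^{-m_1y}.\tag{2}$$
This is Ville's inequality for the likelihood ratios at the at most two points $x$ with $D(x\|p)=y$.

### B. Quickest Detection

A test is a stopping time $T\ge1$. It must satisfy $\mathbb E_\infty T\ge\kappa$ for every $\theta$. We measure its delay by Pollak's criterion [18],
$$J(T,\mathbf a)=\sup_t\ \mathbb E_t[T-t+1\mid T\ge t],$$
where $t$ ranges over the times with $\mathbb P_\infty(T\ge t)>0$.

**Remark 1.** The problem in [1] is posed with Lorden's criterion [19], which also maximizes over the pre-attack bits. The choice is irrelevant to Theorems 1, 3 and 4. It matters for Theorem 5, because under Lorden's criterion no valid test matches a test that knows $\theta$.

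Indeed, every finite record has positive probability under every $p$, so Lorden's delay depends only on the post-attack law. Suppose $s\ge1$, and take $\bar p=(sp+\sum_ja_j)/N$ as the pre-attack mean. Fix a secure-time record whose conditional false alarm period under $\bar p$ is at least $\kappa$. Lorden's lower bound then gives a delay of at least $(1-o(1))\ln\kappa/\bar I$, where
$$\bar I=sD(p\|\bar p)+\sum_jD(a_j\|\bar p)=I(\mathbf a)-ND(\bar p\|p)<I(\mathbf a).$$

## III. Sequential Attack Detection with the Generalized CUSUM Test

### A. Generalized CUSUM Test

For $1\le k\le K$, call the bits $u_j^{(i)}$ with $j\in\mathcal A$ and $k\le i\le K$ the *window*. The test of [1] is
$$T_G=\min\Big\{K:\max_{1\le k\le K}\Lambda_G^{(k,K)}\ge h\Big\},$$
$$\Lambda_G^{(k,K)}=\ln\frac{\sup_{x,\ a_j\ge g(x)}\ \prod_{\text{window}}f_{a_j}(u_j^{(i)})\prod_{\text{others}}f_x(u_j^{(i)})}{\sup_x\prod_{\text{all}}f_x(u_j^{(i)})},$$
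where the products involve the bits from time $1-M$ to time $K$.

Let $\ell=K-k+1$, let $\hat a_j$ be the window mean of sensor $j$, and put $G_{k,K}=\ell\sum_jD(\hat a_j\|p)$. For $i\ge0$, let $Y_{\mathcal A}(i)=mD(\bar x\|p)$, where $m$ and $\bar x$ are the number and the mean of the bits of $\mathcal A$ up to time $i$. It is zero if $m=0$. Define $Y_{\mathcal S}(i)$ in the same way.

Setting $x=p$ in the denominator and maximizing each group separately in the numerator gives
$$\Lambda_G^{(k,K)}\le G_{k,K}+Y_{\mathcal A}(k-1)+Y_{\mathcal S}(K).\tag{3}$$

### B. A Threshold that Meets the False Alarm Constraint

We compare $G_{k,K}$ with a mixture of likelihood ratios whose loss does not depend on the window length. Write $a_j=\sin^2\phi_j$ with $\phi\in[0,\pi/2]^d$, and let $\phi^0$ correspond to $(p,\dots,p)$. For an integer $n\ge1$ define
$$w(\phi)=\big(\|\phi-\phi^0\|^2+1/n\big)^{-d/2},\qquad \Psi(G)=\Big(\frac\pi4\Big)^d\frac{e^G}{(2G+4d)^{d/2}}.$$

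**Lemma 1.** For $1\le k\le K\le n$ and all data, $\int L_{k,K}(\phi)w(\phi)\,d\phi\ge\Psi(G_{k,K})$.

*Proof:* See Appendix A. ∎

**Theorem 1.** For all $\theta$, $F$, $b$, $M\ge0$, $s\ge0$, $d\ge1$ and $h>0$,
$$\mathbb E_\infty T_G\ge e^{h-25}\big[116\,(2+h/d)\big]^{-d/2}.\tag{4}$$
In particular, $\mathbb E_\infty T_G\ge\kappa$ whenever
$$h\ge\Phi(\kappa)+5d+25.\tag{5}$$

*Proof:* Fix a horizon $n\ge1$ and let $c_k=\sqrt{n/k}$.

We first control the cost of estimating $\theta$. Let $\Omega$ be the event that
$$\max\{Y_{\mathcal A}(i),Y_{\mathcal S}(i)\}\le11+\frac14\ln\frac{n}{\max\{i,1\}}\quad\text{for all }0\le i\le n.$$
On a block $2^{-m-1}n<i\le2^{-m}n$, the sample sizes of either group vary by a factor of at most two. By (2), that group violates the bound on this block with probability at most $2\exp\{-\frac12(11+\frac m4\ln2)\}$. Summing over the blocks, the time $i=0$ and the two groups gives
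$$\mathbb P_\infty(\Omega^c)\le4e^{-11}+\frac{4e^{-11/2}}{1-2^{-1/8}}<\frac14.$$
Since $\max\{k-1,1\}\ge k/2$ and $K\ge k$, (3) shows that on $\Omega$
$$\Lambda_G^{(k,K)}\le G_{k,K}+22.2+\ln c_k,\qquad 1\le k\le K\le n.\tag{6}$$

The term $\ln c_k$ is absorbed by a weighted CUSUM statistic,
$$V_K(\phi)=\max_{1\le k\le K+1}c_kL_{k,K}(\phi),\qquad L_{K+1,K}=1.$$
We have $V_0=\sqrt n$. Because $V_{K-1}\ge c_K\ge c_{K+1}$,
$$V_K=\max\{V_{K-1}L_{K,K},\,c_{K+1}\}\le V_{K-1}L_{K,K}+c_{K+1}(1-L_{K,K})^+.$$
Here $\mathbb E_\infty L_{K,K}=1$, and $\mathbb E_\infty(1-L_{K,K})^+$ is the total variation distance between the two laws of the insecure bits at one time. Their Bhattacharyya coefficient is $\prod_j\cos(\phi_j-\phi^0_j)$. The distance is therefore at most
$$\Big(1-\prod_j\cos^2(\phi_j-\phi_j^0)\Big)^{1/2}\le\|\phi-\phi^0\|.$$
Optional stopping and $\sum_{K\le n}c_{K+1}\le2n$ now give
$$\mathbb E_\infty V_{T_G\wedge n}(\phi)\le\sqrt n+2n\|\phi-\phi^0\|\le\sqrt5\,n\big(\|\phi-\phi^0\|^2+1/n\big)^{1/2}.$$
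The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}/\sqrt{\pi d}$. Hence
$$\mathbb E_\infty\int V_{T_G\wedge n}\,w\,d\phi\le\sqrt5\,n\int_{\|y\|\le\pi\sqrt d/2}\|y\|^{1-d}dy\le\sqrt5\,n\,d\Big(\frac{2\pi e}{d}\Big)^{d/2}.\tag{7}$$

On $\Omega\cap\{T_G\le n\}$, (6) provides a $k\le T_G$ such that $G=G_{k,T_G}$ satisfies $c_ke^G\ge e^{h-22.2}$. We claim that $c_k\Psi(G)\ge e^{-22.2}\Psi(h)$. For $G\le h$ this is immediate from the definition of $\Psi$. For $G>h$ it holds because $\Psi$ is increasing and $c_k\ge1$.

By Lemma 1, $\int V_{T_G}w\,d\phi\ge e^{-22.2}\Psi(h)$ on this event. Markov's inequality and (7) yield
$$\mathbb P_\infty(T_G\le n)\le\frac14+n\rho,\qquad \rho=\sqrt5\,d\,e^{22.2-h}\Big[\frac{64e}{\pi}\Big(2+\frac hd\Big)\Big]^{d/2}.$$
This holds for every $n$, so
$$\mathbb E_\infty T_G\ge\sum_{n\ge0}\Big(\frac34-n\rho\Big)^+\ge\frac9{32\rho}.$$
Inequality (4) follows from $d^{2/d}\le e^{2/e}$, $64e^{1+2/e}/\pi<116$ and $32\sqrt5/9<e^{2.1}$.

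The right side of (4) increases with $h$. At $h=\Phi(\kappa)+5d+25$ we have $2+h/d\le32m_\kappa$. Since $\frac12\ln(116\cdot32)<5$, the right side is then at least $\kappa$. ∎

### C. An Information Bound for Arbitrary Tests

The next result supplies the converses for both the threshold and the delay. We say that $T$ has integer *lags* $\delta_j\ge0$, $j\in\mathcal A$, if for every $K$ the event $\{T=K\}$ does not depend on the bits $u_j^{(i)}$ with $i>\max\{K-\delta_j,0\}$. Every test has lags zero. We write $|B|$ for Lebesgue measure.

**Theorem 2.** Let $p\ge\epsilon$, and let $T$ satisfy $\mathbb E_\infty T\ge\kappa$ at this one value of $p$. Suppose that $T$ has lags $\delta_j\le\ell_0:=\ln\kappa/(2\lambda d)$. Then every Borel set $B\subset\mathcal R_p$ with $|B|>0$ satisfies
$$\sup_{\mathbf a\in B}I(\mathbf a)J(T,\mathbf a)\ge\Phi(\kappa)+32\epsilon^2\sum_j\delta_j+\ln|B|-Cd.\tag{8}$$

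*Proof:* Truncating $T$ preserves its lags and does not increase its delay, so we may assume $\bar\kappa=\mathbb E_\infty T\in[\kappa,\infty)$. The right side of (8) is at most $2dm_\kappa$. We may therefore also assume $J(T,\mathbf a)\le Cm_\kappa$ on $B$.

Define a law $\tilde{\mathbb P}$ as follows. Draw $\mathbf a$ uniformly from $B$. Independently draw $\nu$ with $\tilde{\mathbb P}(\nu=t)=\mathbb P_\infty(T\ge t)/\bar\kappa$. Then draw the data from $\mathbb P_\nu(\cdot\mid T\ge\nu)$. Put $\ell=T-\nu+1$ and $m=\tilde{\mathbb E}\ell\le Cm_\kappa$.

For any $r(t,\mathbf a)\ge0$ determined by the data up to $T$, a change of measure gives
$$\tilde{\mathbb E}\,\frac{r(\nu,\mathbf a)}{L_{\nu,T}(\mathbf a)}=\frac1{\bar\kappa|B|}\,\mathbb E_\infty\sum_{t=1}^T\int_Br(t,\mathbf a)\,d\mathbf a.\tag{9}$$
If $\ell\le\ell_0$, then $L_{\nu,T}\le\sqrt\kappa$. Taking $r=L_{t,T}\mathbb 1\{T-t+1\le\ell_0\}$ in (9) shows that short delays are rare:
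$$\tilde{\mathbb P}(\ell\le\ell_0)\le\ell_0\kappa^{-1/2}\le\ell_0e^{-\ell_0}.\tag{10}$$

Now take $r=r_1(t)\,r_2(\mathbf a\mid t)\,r_3$, where $\sum_{t\le T}r_1=1$, $\int r_2\,d\mathbf a\le1$ and $\mathbb E_\infty r_3=1$. Wald's identity, Jensen's inequality and (9) give
$$\sup_BIJ\ge\tilde{\mathbb E}\ln L_{\nu,T}(\mathbf a)\ge\ln\kappa+\ln|B|+\tilde{\mathbb E}\ln(r_1r_2r_3).\tag{11}$$
We choose the three factors in turn.

*The attack time.* Let $L^-$ be the likelihood ratio with every $a_j$ equal to $a^-=p+4\epsilon$. Take $r_1(t)$ proportional to $(L^-_{t,T})^{1/2}$. Then
$$\frac1{r_1(\nu)}\le1+\sum_{k<\nu}(L^-_{k,\nu-1})^{1/2}+\sum_{k>\nu}(L^-_{\nu,k-1})^{-1/2}.$$
Put $\alpha=\mathbb E_\infty(L^-_{1,1})^{1/2}\le\sqrt{1-16\epsilon^2}$. After the attack, $(L^-_{i,i})^{-1/2}$ has mean at most $\alpha$, because it decreases in each bit and $a_j\ge a^-$. So the last sum has mean at most $\alpha/(1-\alpha)$. The first sum has mean
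$$\frac1{\bar\kappa}\sum_{k<t}\mathbb E_\infty\big[(L^-_{k,t-1})^{1/2};\,T\ge t\big]\le\frac1{\bar\kappa}\sum_{k}\mathbb P_\infty(T\ge k)\sum_{t>k}\alpha^{t-k}=\frac\alpha{1-\alpha}.$$
By Jensen's inequality, $\tilde{\mathbb E}\ln r_1\ge-C$.

*The attack values.* Let $r_2(\cdot\mid t)$ be the product of normal densities centered at the window means $\hat a_j$ over $[t,T]$, each with variance $m/(T-t+1)^2$. Wald's second identity gives $\tilde{\mathbb E}[\ell^2(\hat a_j-a_j)^2]\le m/4$. Also, (10) gives $\tilde{\mathbb E}\ln\ell\ge\ln m_\kappa-C$. Hence
$$\tilde{\mathbb E}\ln r_2\ge d\,\tilde{\mathbb E}\ln\ell-\frac d2\ln(2\pi m)-\frac d8\ge\frac d2\ln m_\kappa-Cd.$$

*The bits in transit.* Let $r_3$ be the product of $f_{a^-}/f_p$ over the bits $u_j^{(i)}$ with $\max\{T-\delta_j,0\}<i\le T$. Given $T$, these bits keep their original laws, so $\mathbb E_\infty r_3=1$.

If $\ell>\ell_0$, there are $\sum_j\delta_j$ such bits and all are attacked. Each then contributes at least $D(a^-\|p)\ge32\epsilon^2$ in conditional mean. In any case each contributes at least $-\lambda$. By (10),
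$$\tilde{\mathbb E}\ln r_3\ge32\epsilon^2\sum_j\delta_j-Cd\,\ell_0^2e^{-\ell_0}\ge32\epsilon^2\sum_j\delta_j-Cd.$$
Substituting the three bounds into (11) proves (8). ∎

### D. Sharpness of the Threshold

**Theorem 3.** There is a constant $C'$, depending only on $p$ and $g$, such that for all $M$, $s$, $d$ and $h>0$,
$$\mathbb E_\infty T_G\le e^{h+C'd}\,(2+h/d)^{-d/2}.\tag{12}$$
Consequently, $\mathbb E_\infty T_G\ge\kappa$ requires $h\ge\Phi(\kappa)-O(d)$.

*Proof:* In this proof constants depend only on $p$ and $g$. Fix $g(p)<a_-<a_+<1$ and let $B=[a_-,a_+]^d$. Choose $\epsilon$ so small that $p\ge2\epsilon$, $B\subset\mathcal R_p$ and $g(p+\epsilon)\le a_-$. Put $m_h=2+h/d$ and $\bar\ell=\lceil C_1m_h\rceil$, with $C_1$ a large constant.

Let $T'$ be the first $K$ at which $\ln L_{k,K}(\mathbf a)\ge h+d$ for some $\mathbf a\in B$ and some window of length at most $\bar\ell$. We bound the false alarm period of $T'$ through its delay.

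For $\mathbf a\in B$, let $\ell$ be the number of post-attack steps that the random walk $\ln L(\mathbf a)$ needs to reach $h+d$. Wald's identity gives $I(\mathbf a)\,\mathbb E\ell\le h+d+\lambda d$. For large $C_1$ we have $\bar\ell I(\mathbf a)\ge2(h+d)$, and Chebyshev's inequality gives $\mathbb P(\ell>\bar\ell)\le C/\bar\ell\le1/m_h$. Restarting the walk after each failure, we obtain
$$I(\mathbf a)J(T',\mathbf a)\le\frac{h+d+\lambda d}{1-1/m_h}\le h+Cd.$$
By Theorem 2, $\kappa'=\mathbb E_\infty T'$ is finite and $\Phi(\kappa')\le h+Cd$. This implies
$$\kappa'\le e^{h+Cd}m_h^{-d/2}.\tag{13}$$
Indeed, if $\ln\kappa'\ge h/2$, then $m_{\kappa'}\ge m_h/2$. Otherwise (13) follows from $d\ln m_h\le d+h$.

Let $\hat p_K$ be the mean of all bits up to time $K$, and suppose $|\hat p_K-p|\le\epsilon/\bar\ell$. Then $x=\hat p_K$ and any $\mathbf a\in B$ are feasible in the numerator of $\Lambda_G^{(k,K)}$. The map $x\mapsto\ln f_x(u)$ is $1/\epsilon$-Lipschitz on $[\epsilon,1-\epsilon]$. So $\Lambda_G^{(k,K)}\ge\ln L_{k,K}(\mathbf a)-d$ for windows of length at most $\bar\ell$.

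Running $T'$ on the data after time $n$ and using (2), we get
$$\mathbb P_\infty(T_G>2n)\le2e^{-2n\epsilon^2/\bar\ell^2}+\mathbb P_\infty(T'>n).$$
Summing over $n\ge0$ gives $\mathbb E_\infty T_G\le Cm_h^2+2\kappa'$. Since $(2+d/2)\ln m_h\le h+Cd$, this and (13) prove (12).

Finally, if $\mathbb E_\infty T_G\ge\kappa$, then (12) gives $h\ge\ln\kappa-C'd$, and so $m_h\ge m_\kappa/(1+C')$. Inserting this into (12) proves the last claim. ∎

## IV. Consensus-based Distributed Detection with Near-Optimal Delay

The test in this section assumes $s\ge1$. It does not use $F$, $b$ or the secure time. The sensors agree on an upper confidence bound for $p$, and each insecure sensor predicts its own next bit. The resulting log-likelihood ratios are summed by consensus. The maximum over attack times is taken after this summation, so the common attack time is retained.

### A. Running Consensus

Let $\mathbf W$ be a weight matrix supported on the edges and the diagonal. Assume $\mathbf{W1}=\mathbf 1$, $\mathbf 1^T\mathbf W=\mathbf 1^T$ and $\sigma=\|\mathbf W-\mathbf{11}^T/N\|_2<1$. With $Q\ge1$ message rounds per sample and inputs $\boldsymbol\gamma^{(K)}\in\mathbb R^N$, running consensus computes
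$$\boldsymbol\Gamma^{(K)}=\mathbf W^Q\big(\boldsymbol\Gamma^{(K-1)}+\boldsymbol\gamma^{(K)}\big),\qquad\boldsymbol\Gamma^{(0)}=\mathbf 0.$$
We call $N\Gamma_j^{(K)}$ the *consensus estimate* at sensor $j$ of the sum of all inputs so far. Define
$$\omega=\max_j\sum_{m\ge1}\sum_{l=1}^N\big|(\mathbf W^{Qm})_{jl}-1/N\big|.$$

**Lemma 2.** If all inputs lie in $[-\gamma,\gamma]$, every consensus estimate has error at most $N\omega\gamma$. Moreover, $\omega\le\sqrt N\sigma^Q/(1-\sigma^Q)$. If $\mathbf W$ has nonnegative entries, then also $\omega\le(2+\ln N)/(Q(1-\sigma))$.

*Proof:* See Appendix B. ∎

The sensors know $N$, $s$ and $\omega$. Any upper bound may replace $\omega$ throughout.

### B. The Distributed Test

The test runs in cycles of $n_\kappa=\lceil\kappa\rceil$ samples, and all variables are cleared between cycles. Each insecure sensor keeps the length and the sum of a *run* of its most recent bits, initially empty. At time $K$ of a cycle, sensor $j$ acts as follows.

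1. Let $\hat S_j^{(K-1)}$ be its consensus estimate of $S^{(K-1)}$, the number of ones at the secure sensors at times $1,\dots,K-1$. With $\beta=(2/\epsilon)^{1/6}$, it computes
$$U_j^{(K)}=\max\Big\{\epsilon,\ \frac{\hat S_j^{(K-1)}+N\omega+s}{sK}+\beta K^{-1/3}\Big\}.$$

2. If $j\in\mathcal A$, let $\hat a_j^{(K)}$ be the mean of its run clipped to $[\epsilon,1-\epsilon]$, or $1/2$ if the run is empty. It sets $v_j^{(K)}=\min\{U_j^{(K)},\hat a_j^{(K)}\}$ and
$$z_j^{(K)}=\ln f_{\hat a_j^{(K)}}(u_j^{(K)})-\ln f_{v_j^{(K)}}(u_j^{(K)})\in[-\lambda,\lambda].$$
It then appends $u_j^{(K)}$ to the run, and empties the run if its mean is at most $U_j^{(K)}+2\epsilon$. A secure sensor sets $z_j^{(K)}=0$.

3. It takes part in the $Q$ message rounds. These yield $\hat S_j^{(K)}$ and the consensus estimate $\hat Z_j^{(K)}$ of $Z^{(K)}=\sum_{i\le K}\sum_lz_l^{(i)}$. Starting from $H_j^{(0)}=0$, it updates
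$$H_j^{(K)}=\max\big\{0,\ H_j^{(K-1)}+\hat Z_j^{(K)}-\hat Z_j^{(K-1)}\big\}.$$

4. It raises an alarm if $H_j^{(K)}\ge h_K+2N\omega\lambda$, where
$$h_K=\min\big\{\ln(4n_\kappa),\ \ln(K(K+1)/\epsilon)\big\}.$$

Let $T_j$ be the first alarm time of sensor $j$. Sensors continue to run after an alarm. Each stores a fixed number of scalars and transmits two per round.

Since $H_j^{(K)}=\max_{0\le k\le K}(\hat Z_j^{(K)}-\hat Z_j^{(k)})$, Lemma 2 gives
$$\Big|H_j^{(K)}-\max_{0\le k\le K}\big(Z^{(K)}-Z^{(k)}\big)\Big|\le2N\omega\lambda.\tag{14}$$

The rising threshold takes the place of the secure time. Early in a cycle the estimate of $p$ is poor, but the threshold is so low that an attack is detected before this error can accumulate. The price is an additional false alarm probability of at most $2\epsilon$ per cycle.

### C. Expected False Alarm Period

Consider a cycle that is continued forever, and define
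$$R=\sup_{K\ge1}K^{1/3}\Big|\frac{S^{(K)}}{sK}-p\Big|.$$
Hoeffding's inequality gives
$$\mathbb P(R>x)\le2\int_0^\infty e^{-2x^2y^{1/3}}dy=\frac3{2x^6}.\tag{15}$$
By Lemma 2,
$$S^{(K)}\le\hat S_j^{(K-1)}+N\omega+s\le S^{(K)}+2N\omega+s.\tag{16}$$

**Theorem 4.** For every $\theta$, $\kappa\ge1$, $s\ge1$ and $Q\ge1$, we have $\mathbb E_\infty\min_jT_j\ge\kappa$.

*Proof:* By (15), $R\le\beta$ with probability at least $1-\epsilon$. Condition on secure bits for which this holds. Then $U_j^{(K)}\ge p$ for all $j$ and $K$, by (16).

Dropping indices, either $v=\hat a$ or $p\le v<\hat a$. In both cases, given the past,
$$\mathbb E_\infty e^{z}=1+\frac{(\hat a-v)(p-v)}{v(1-v)}\le1.$$
The bits at different sensors are independent. Hence $\exp(Z^{(K)}-Z^{(k-1)})$, $K\ge k-1$, is a supermartingale for each $k$.

By (14), an alarm at any sensor at time $K$ requires $Z^{(K)}-Z^{(k-1)}\ge h_K\ge h_k$ for some $1\le k\le K$. By Ville's inequality, a cycle contains an alarm with probability at most
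$$\epsilon+\sum_{k\le n_\kappa}e^{-h_k}\le2\epsilon+\frac14\le\frac12.$$
The cycles are independent, so $\mathbb E_\infty\min_jT_j\ge n_\kappa\sum_{m\ge1}2^{-m}\ge\kappa$. ∎

### D. Accuracy of the Local Estimators

Assume from now on that $\min\{s,d\}\ge\epsilon N$, $p\ge\epsilon$ and $\mathbf a\in\mathcal R_p$. We again consider an endless cycle, with an attack at time $t$. By (16),
$$|U_j^{(K)}-p|\le\eta_K:=(R+\beta+1)K^{-1/3}+\frac{2\omega}{\epsilon K}.$$
Let $K_0$ be the first $K\ge1$ with $\eta_K\le\epsilon^3$, and put $t'=\max\{t,K_0\}$. Then $K_0\le C(1+\omega+R^3)$, and
$$p+\epsilon\le U_j^{(K)}+2\epsilon\le a_j-\epsilon\qquad\text{for }K\ge K_0.\tag{17}$$

Let $\zeta_j$ be the largest $m\le t-1$ such that the last $m$ pre-attack bits of sensor $j$ have mean above $p+\epsilon$, or zero if there is none. Put
$$A_j=K_0+\zeta_j,\qquad \Xi=1+\omega+\frac1d\sum_{j\in\mathcal A}A_j.$$
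Just before time $t'$, the run of sensor $j$ has at most $A_j$ bits. This is clear if $t\le K_0$. Otherwise a nonempty run has survived the check at time $t-1$, so its mean exceeds $p+\epsilon$ by (17).

By (2) and (15), uniformly in $t$,
$$\mathbb E\,\Xi\le C(1+\omega).\tag{18}$$

Let $\mathcal H$ be generated by all bits of the secure sensors and all bits before time $t$. Write $\mathbb E'=\mathbb E_t[\,\cdot\mid\mathcal H]$. The variables $t'$, $A_j$ and $\Xi$ are $\mathcal H$-measurable. Given $\mathcal H$, the attacked bits are still independent with means $a_j$.

**Lemma 3.** Let $\ell\ge1$ be a bounded integer random variable and let $x=\mathbb E'\ell$. For each $j\in\mathcal A$,
$$\mathbb E'\sum_{m=0}^{\ell-1}D\big(a_j\,\|\,\hat a_j^{(t'+m)}\big)\le\frac12\ln x+CA_j.$$

*Proof:* See Appendix C. ∎

### E. Detection Delay

**Theorem 5.** There is a constant $C$, depending only on $\epsilon$, with the following property. If $\min\{s,d\}\ge\epsilon N$ and $\kappa\ge C(1+\omega)$, then for every sensor $j$, every $p\ge\epsilon$ and every $\mathbf a\in\mathcal R_p$,
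$$J(T_j,\mathbf a)\le\frac{\Phi(\kappa)}{I(\mathbf a)}+C(1+\omega).\tag{19}$$

For smaller $\kappa$, the constant rule $T=\lceil\kappa\rceil$ already satisfies a bound of this form.

*Proof:* Write $I=I(\mathbf a)$. We start with the endless cycle. Let $\ell^*$ be the first $m\ge1$ such that
$$Z^{(t'+m-1)}-Z^{(t'-1)}\ge h_{t'+m-1}+4N\omega\lambda.$$
By (14), every sensor raises an alarm at time $\tilde T=t'+\ell^*-1$. Fix $n$, and put $\ell=\ell^*\wedge n$ and $x=\mathbb E'\ell$. The thresholds are positive and nondecreasing, so
$$Z^{(t'+\ell-1)}-Z^{(t'-1)}\le h_{t'+\ell-1}+4N\omega\lambda+d\lambda.$$

For $K\ge t'$ and $l\in\mathcal A$ we have $\epsilon\le v_l^{(K)}\le U_l^{(K)}\le a_l$. On $[\epsilon,a_l]$ the function $D(a_l\|\cdot)$ is decreasing and $1/\epsilon$-Lipschitz. Given $\mathcal H$ and the past, the mean of $z_l^{(K)}$ is therefore
$$D(a_l\|v_l^{(K)})-D(a_l\|\hat a_l^{(K)})\ge D(a_l\|p)-\frac{\eta_{t'}}\epsilon-D(a_l\|\hat a_l^{(K)}).$$
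Optional stopping, Lemma 3 and $N\le d/\epsilon$ give
$$Ix\le\mathbb E'h_{t'+\ell-1}+\frac d2\ln x+\frac d\epsilon\,\eta_{t'}x+Cd\,\Xi.\tag{20}$$

We first draw two rough bounds from (20). We have $I\ge32\epsilon^2d$ and $\eta_{t'}/\epsilon\le\epsilon^2$. By Jensen's inequality,
$$\mathbb E'h_{t'+\ell-1}\le\min\{\ln(8\kappa),\ C+2\ln t'+2\ln x\}.$$
Absorbing the terms in $\ln x$ and $\eta_{t'}x$ into the left side yields
$$x\le C(\Xi+m_\kappa),\qquad x\le C(\Xi+\ln t').\tag{21}$$

The first bound implies $\ln x\le\ln m_\kappa+C\Xi$. Since $K^{1/3}\eta_K$ is nonincreasing, $\eta_{t'}\le(K_0/t')^{1/3}$. Together with $K_0\le\Xi$, the second bound then implies $\eta_{t'}x\le C\Xi$.

Inserting both into (20) gives $Ix\le\Phi(\kappa)+Cd\,\Xi$. Let $n\to\infty$ and use $t'-t\le K_0$ to obtain
$$\mathbb E'[\tilde T-t+1]\le\Phi(\kappa)/I+C\Xi.\tag{22}$$
If $t=1$, then $t'=K_0$, and the second bound in (21) together with (18) gives
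$$\mathbb E_1\tilde T\le m_1:=C(1+\omega).\tag{23}$$

Now restore the cycles. They are independent, so we may assume that the attack falls in the first one. On $\{T_j\ge t\}$,
$$T_j-t+1\le(\tilde T-t+1)+T^{\rm new},$$
where $T^{\rm new}$ is the time from the end of the first cycle to the next alarm of sensor $j$.

Each later cycle is attacked from its first sample. If $\kappa\ge2m_1$, then by (23) such a cycle produces an alarm with probability at least $1/2$. Hence $\mathbb E_tT^{\rm new}\le2m_1$.

The event $\{T_j\ge t\}$ belongs to $\mathcal H$ and is independent of $T^{\rm new}$. By the proof of Theorem 4, its probability is at least $1/2$. From (22),
$$\mathbb E_t[T_j-t+1\mid T_j\ge t]\le\Phi(\kappa)/I+2C\,\mathbb E\Xi+2m_1,$$
and (18) completes the proof. ∎

**Corollary 1.** Assume the conditions of Theorem 5. Let $y\ge0$, and let $T$ be any test with $\mathbb E_\infty T\ge\kappa$ at the true $p$. Each of the following holds for all $\mathbf a\in\mathcal R_p$ outside a set of volume at most $e^{-yd}$.

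(a) For every sensor $j$, $\ J(T_j,\mathbf a)\le J(T,\mathbf a)+C(1+\omega+y)$.

(b) Suppose that all degrees are at most $\Delta$, where $\Delta\ge2$, and that $\ln\kappa\ge2\lambda d\log_2N$. If $T$ is computed at one sensor by any protocol with one message round per sample, then
$$J(T,\mathbf a)\ge\Phi(\kappa)/I(\mathbf a)+c\log_\Delta N-C(1+y).$$

*Proof:* By Theorem 2, the set of attacks with
$$I(\mathbf a)J(T,\mathbf a)<\Phi(\kappa)+32\epsilon^2\sum_j\delta_j-(C+y)d$$
has volume at most $e^{-yd}$. With zero lags, this and (19) give (a).

For (b), put $r=\lfloor\log_\Delta(d/2)\rfloor-1\ge\log_\Delta N-C$. If $r<1$, zero lags suffice. Otherwise, at most $\Delta^{r+1}\le d/2$ sensors lie within $r$ hops of the deciding sensor. The other insecure sensors, at least $d/2$ of them, have lag $r\le\ell_0$. The claim follows from $32\epsilon^2d\le I(\mathbf a)\le\lambda d$. ∎

Part (a) covers the centralized GCUSUM test with any valid threshold and any secure time, as well as tests that know $\theta$. An exceptional set is needed because a competitor can be tuned to one particular attack.

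Consider bounded-degree graphs with $Q=1$, nonnegative weights and $\sigma$ bounded away from one. Lemma 2 gives $\omega=O(\ln N)$. In the range of part (b), the best possible excess over $\Phi(\kappa)/I$ is therefore of exact order $\ln N$.

**Remark 2.** In a fixed network with $s\ge1$, every $\theta$ and every attack satisfy the assumptions once $\epsilon$ is small enough. If $\epsilon\to0$ slowly enough as $\kappa\to\infty$, one family of tests has delay at most $[\ln\kappa+(\frac d2+o(1))\ln\ln\kappa]/I(\mathbf a)$ at all parameter values.

With a bounded secure time, at least one secure sensor is necessary. Suppose $s=0$ and all $a_j$ equal $a$. Then $\mathbb P_1$ dominates $\epsilon^{MN}$ times the attack-free law with mean $a$. Every valid test thus has $J(T,\mathbf a)\ge\epsilon^{MN}\kappa$.

## V. Numerical Comparison

We evaluate both sufficient thresholds in the example of [1], where $N=12$, $M=5000$ and $p=1/2$. The right side of (5) increases with $d$, so we use the least favorable value $d=12$.

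| $\kappa$ | Threshold (1), from [1] | Threshold (5), rounded up |
|---|---|---|
| $10^2$ | $8.5\times10^4$ | 92 |
| $10^4$ | $2.5\times10^5$ | 98 |
| $10^6$ | $1.7\times10^7$ | 104 |

These entries are values of the proved bounds; we report no simulations. The constants have not been optimized, and the constant in Theorem 5 is large when $\epsilon$ is small.

## VI. Conclusions

The expected false alarm period of the GCUSUM test equals $e^h(2+h/d)^{-d/2}$ up to a factor $e^{O(d)}$. The lower bound is uniform in the unknown parameter and needs no secure time. This reduces the required threshold from linear in $\kappa$ to $\Phi(\kappa)+O(d)$, which cannot be improved.

The same function governs Pollak's delay. With secure sensors, a recursive consensus test comes within $C(1+\omega)$ samples of the limit for a fusion center that knows the parameter. The term $\omega$ has the right order on bounded-degree expanders. We have not determined the optimal network term on general graphs.

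## Appendix A: Proof of Lemma 1

Write $\hat a_j=\sin^2\hat\phi_j$ and $G=G_{k,K}$. Then
$$L_{k,K}(\phi)=e^G\prod_je^{-\ell D(\hat a_j\|\sin^2\phi_j)}.$$
The Krichevsky–Trofimov bound [20, Lemma 1] states that the Beta$(\frac12,\frac12)$ mixture probability of any $\ell\ge1$ bits is at least $1/(2\sqrt\ell)$ times their maximum likelihood. In our coordinates it reads
$$\int_0^{\pi/2}e^{-\ell D(\hat a_j\|\sin^2\phi_j)}d\phi_j\ge\frac{\pi}{4\sqrt\ell}.\tag{24}$$
By Jensen's inequality,
$$D(\hat a_j\|\sin^2\phi_j)\ge-2\ln\cos(\phi_j-\hat\phi_j)\ge(\phi_j-\hat\phi_j)^2.\tag{25}$$

Let $\langle\cdot\rangle$ denote the average under the probability density proportional to $L_{k,K}(\phi)$. From (24) and (25),
$$\big\langle(\phi_j-\hat\phi_j)^2\big\rangle\le\frac{4\sqrt\ell}\pi\int_{\mathbb R}y^2e^{-\ell y^2}dy=\frac2{\sqrt\pi\,\ell}\le\frac3{2\ell}.$$
Inequality (25) also gives $\|\hat\phi-\phi^0\|^2\le G/\ell$. Since $\ell\le n$,
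$$\big\langle\|\phi-\phi^0\|^2+1/n\big\rangle\le\frac{2G+3d+1}\ell\le\frac{2G+4d}\ell.$$
By convexity, $\langle w\rangle\ge(\ell/(2G+4d))^{d/2}$. By (24), $\int L_{k,K}\,d\phi\ge e^G(\pi/4)^d\ell^{-d/2}$. The product of these two bounds is $\Psi(G)$. ∎

## Appendix B: Proof of Lemma 2

Unrolling the recursion shows that the error at sensor $j$ is
$$N\sum_{i\le K}\sum_l\big[(\mathbf W^{Q(K-i+1)})_{jl}-1/N\big]\gamma_l^{(i)},$$
which is at most $N\omega\gamma$ in absolute value.

We have $\mathbf W^m-\mathbf{11}^T/N=(\mathbf W-\mathbf{11}^T/N)^m$. Each row of this matrix therefore has $\ell_1$ norm at most $\sqrt N\sigma^m$. Summing over multiples of $Q$ gives the first bound on $\omega$.

If $\mathbf W$ is nonnegative, these norms are also at most $2$. Hence
$$\omega\le2\int_0^\infty\min\big\{1,\sqrt Ne^{-Q(1-\sigma)y}\big\}dy=\frac{2+\ln N}{Q(1-\sigma)}.\qquad∎$$

## Appendix C: Proof of Lemma 3

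We drop the index $j$. All norms are conditional on $\mathcal H$. Let $\bar u_m$ be the mean of the bits at times $t',\dots,t'+m-1$. Let $\zeta^+$ be the largest $m$ with $\bar u_m\le a-\epsilon/2$, or zero if there is none. By (2), $\|\zeta^+\|_3\le C$.

Suppose that the run is emptied at time $t'+m-1$, where $m\ge1$. The $m$ bits since $t'$, together with at most $A$ older bits, then split into runs discarded at times at least $K_0$. By (17), each of these runs has mean at most $a-\epsilon$. Thus $m\bar u_m\le(a-\epsilon)m+A$, which forces
$$m\le\xi:=2A/\epsilon+\zeta^+.$$
It follows that from time $t'$ on, the current run always starts within $\xi$ steps of $t'$.

The means of two nested blocks of bits with lengths $m'\le m''$ differ by at most $(m''-m')/m''$. Clipping cannot increase the distance to $a$. So for $m\ge1$,
$$e_m:=|\hat a^{(t'+m)}-a|\le|\bar u_m-a|+\min\{1,\xi/m\},$$
where the case $m\le\xi$ is trivial. Put $X=\|\xi\|_3$ and $y_m=\min\{1,X/m\}$. Then $1\le X\le CA$, and
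$$\|e_m\|_2\le\sqrt{a(1-a)/m}+y_m,\qquad\|e_m\|_3\le m^{-1/2}+y_m.$$

Let $D_m=D(a\|\hat a^{(t'+m)})$. Both arguments lie in $[\epsilon,1-\epsilon]$, so $D_0\le C$. By Taylor's theorem,
$$D_m\le\frac{e_m^2}{2a(1-a)}+Ce_m^3,\qquad\text{and in particular}\quad D_m\le Ce_m^2.$$
For $1\le m\le x$ we use the first bound:
$$\mathbb E'D_m\le\frac1{2m}+C\big(m^{-1/2}y_m+y_m^2+m^{-3/2}\big).$$
For $m>x$ we use the second, with the inequalities of Hölder and Markov:
$$\mathbb E'[D_m;\,\ell>m]\le C\|e_m\|_3^2\,(x/m)^{1/3}\le C\big(x^{1/3}m^{-4/3}+y_m^2\big).$$
Finally, $\sum_mm^{-1/2}y_m\le C\sqrt X$, $\sum_my_m^2\le CX$ and $\sum_{m>x}x^{1/3}m^{-4/3}\le C$. Adding the terms gives $\frac12\ln x+CX$, which proves the lemma. ∎
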